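# Limits of Efficient Sampling in Endemic Disease Surveillance: When the Canary Falls Behind

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stoepker (2024) showed that outbreaks of an endemic disease are detected more efficiently in a high-risk subpopulation, by the ratio of the baseline risks, if the relative increase in risk is at least as large there as elsewhere. We determine how much of this survives when the outbreak is generated by transmission. We use the deterministic multigroup SIS model with a common recovery rate, in which all transmission rates rise by a common factor. Unless all baseline risks are equal, the assumption fails for some pair of subpopulations at every positive time, whatever the contact matrix. We then bound the efficiency of exact binomial tests, for prevalences and error probabilities at most 1/2 and up to additive constants in the sample size. If the baseline risks span a factor $R$, the worst-case efficiency of the higher-risk subpopulation is exactly the ratio of the baseline Bernoulli variances divided by $R^2$. For two subpopulations this is the reciprocal of the odds ratio. A fixed fraction of the risk ratio is guaranteed at all times if and only if the assumed overlap between sources of infection exceeds the assumed cap on prevalence. At equilibrium, similar bounds hold for Poisson monitoring, also for diseases that confer immunity.

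## 1 Introduction

A surveillance programme for an endemic disease must decide whom to sample. Suppose that subpopulation $j$ has prevalence $p_j$ at baseline and $q_j$ during an outbreak. Stoepker (2024) compared exact binomial tests on two subpopulations with $p_i>p_j$ under the assumption

$$\frac{q_i}{p_i}\ \ge\ \frac{q_j}{p_j}. \tag{1}$$

Under conditions on level and power, and up to a rounding term, subpopulation $i$ then needs at most a fraction $p_j/p_i$ of the sample that $j$ needs. Assumption (1) holds for all such pairs if $q_j=f(p_j)$ with $f(x)/x$ nondecreasing, in which case the outbreak is called *superlinear*. The subpopulation at highest risk is then the natural "canary".

For a transmissible disease, $p$ and $q$ are produced by the same contact pattern. We ask how far the efficiency result extends when (1) is replaced by the standard model of endemic transmission, with known baseline prevalences and an unknown contact pattern.

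The practical message is that a canary's value depends on where it gets its infections. A high-risk group that sustains its own transmission runs short of susceptible subjects after a small relative increase in cases. It may then show less evidence of an outbreak than a low-risk group. This effect is negligible for a rare disease without immunity in a well-mixed population. It can reverse the recommendation when mixing is weak or immunity is widespread.

**Contributions.** We work in the deterministic multigroup SIS model with a common recovery rate, and an outbreak is a uniform rise in transmission rates. The efficiency statements below concern exact binomial tests with prevalences and error probabilities at most $1/2$, up to additive constants in the sample size.

- *Outbreaks are never superlinear*, unless all baseline prevalences coincide. This holds for every contact matrix, outbreak size and positive time (Theorem 1).
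- *The exact worst case.* Let $R$ be the ratio of the largest to the smallest baseline prevalence. The best efficiency that can be guaranteed for $p_i>p_j$ is $p_i(1-p_i)/\{R^2p_j(1-p_j)\}$ (Theorem 2). With many subpopulations and small error probabilities, even adaptive sampling can lose nearly a factor $R^2$ relative to the best subpopulation (Proposition 1).
- *A sharp threshold.* Suppose that any two subpopulations have a fraction $\varepsilon$ of their sources of infection in common, and that prevalences are at most $\bar q$. If $\varepsilon>\bar q$, the efficiency is at least $(1-\bar q/\varepsilon)^2p_i/p_j$. If $\varepsilon\le\bar q$, no positive multiple of $p_i/p_j$ can be guaranteed at all times (Theorem 3).

Section 3 carries the bounds over to the monitoring of new cases at equilibrium.

**Related work.** The closest work is Stoepker (2024). Its theorem is conditional on (1), and our results do not contradict it. The transmission model is due to Lajmanovich and Yorke (1976). The idea that infection saturates in a high-risk core is classical (Hethcote and Yorke, 1984), and it is the mechanism behind our examples. The contribution here is to bound its effect on detection sharply, over all contact matrices and along the whole nonlinear trajectory. We know of no earlier bounds of this kind.

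Christakis and Fowler (2010) and Herrera et al. (2016) study sentinels for epidemics spreading through a network. Mishra et al. (2026) select nodes that are informative about outbreak size. Bizzotto, Ball and Britton (2026) bound the reproduction number and final size when the next-generation matrix is partly known, and Madec, Cinardi and Gjini (2026) bound the average endemic prevalence of a structured population. Mu et al. (2021) and Pensia, Jog and Loh (2024) study sample sizes for testing problems with given distributions. Our question is which distributions transmission can produce.

## 2 Static sampling under endemic transmission

There are $s\ge2$ subpopulations and a nonnegative contact matrix $B$. The baseline $p\in(0,1)^s$ is an endemic equilibrium:

$$p_j=(1-p_j)\sum_kB_{jk}p_k. \tag{2}$$

At time zero all transmission rates are multiplied by $\nu>1$. With time measured in mean infectious periods, the prevalences follow

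$$\dot q_j=\nu(1-q_j)\sum_kB_{jk}q_k-q_j,\qquad q(0)=p. \tag{3}$$

They increase to a new equilibrium $q(\infty)$; see Lemma 1. A survey takes place at a time $t\in(0,\infty]$, and we write $q_j=q_j(t)$. By an *outbreak* we mean a choice of $(p,B,\nu,t)$. Put

$$d_j=\frac{q_j-p_j}{p_j},\qquad p_-=\min_kp_k,\qquad p_+=\max_kp_k,\qquad R=\frac{p_+}{p_-}.$$

The fraction of baseline infections in $j$ that are caused by $k$ is

$$P_{jk}=\frac{B_{jk}p_k}{\sum_lB_{jl}p_l}.$$

Every stochastic matrix $P$ is compatible with every baseline, through $B_{jk}=p_jP_{jk}/\{(1-p_j)p_k\}$. Baseline prevalences therefore carry no information about $P$.

The exact binomial test on subpopulation $j$ observes a $\mathrm{Bin}(n,q_j)$ count. It rejects when the count exceeds the $(1-\alpha)$-quantile of $\mathrm{Bin}(n,p_j)$. Let $N_j=N_j(\alpha,\beta)$ be the least $n$ for which its power is at least $1-\beta$. We call $i$ *at least $E$ times as efficient* as $j$ if, for some constant $C$,

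$$N_i(\alpha,\beta)\le \frac{N_j(\alpha,\beta)}{E}+C\qquad\text{for all }\alpha,\beta\in(0,\tfrac12]. \tag{4}$$

The constant absorbs the discreteness of the tests. It may depend on the prevalences, but not on $\alpha$ or $\beta$. We call $i$ *at most $E$ times as efficient* as $j$ if $j$ is at least $1/E$ times as efficient as $i$.

We first examine assumption (1). All proofs are in Section 6.

**Theorem 1.** *In every outbreak with $p_-<p_+$, there are subpopulations $i$ and $j$ with*

$$p_i>p_j=p_-\qquad\text{and}\qquad \frac{q_i}{p_i}<\frac{q_j}{p_j}.$$

*For such a pair, $i$ is at most $p_i/\{(1-q_i)p_j\}$ times as efficient as $j$.*

With two subpopulations of different risk, (1) therefore never holds. The risk ratio, which is a lower bound on efficiency under (1), becomes an upper bound up to the factor $1-q_i$. The next result gives the best lower bound.

**Theorem 2.** *For subpopulations with $p_j\le p_i$, let*

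$$E_{ij}=\frac1{R^2}\cdot\frac{p_i(1-p_i)}{p_j(1-p_j)}.$$

*(a) Every outbreak satisfies*

$$\frac{d_i}{1-p_i}\ \ge\ \frac1R\cdot\frac{d_j}{1-p_j}. \tag{5}$$

*If $q_j\le1/2$, then $i$ is at least $E_{ij}$ times as efficient as $j$.*

*(b) For every baseline with $p_j<\min\{p_i,1/2\}$ and every $E>E_{ij}$, there is an outbreak with that baseline in which $q_j\le 1/2$ and $i$ is at most $E$ times as efficient as $j$. It can be chosen with $t<\infty$ and all contact rates positive.*

For two subpopulations with $p_1>p_2$,

$$E_{12}=\frac{p_2/(1-p_2)}{p_1/(1-p_1)}.$$

A canary with ten times the baseline odds can thus need nearly ten times *more* subjects.

Theorem 2 also shows that, when prevalences are at most $1/2$, sampling the highest-risk subpopulation loses at most a factor $R^2$ relative to the best one. No other sampling rule has an essentially better guarantee in terms of $R$.

**Proposition 1.** *Let $0<p_-<p_+<1/2$, $L\in\mathbb N$ and $\eta>0$. There are $L$ outbreaks on $2L+1$ subpopulations, with a common baseline taking the values $p_-$ and $p_+$, that differ only by relabelling and have the following property. Consider any level-$\alpha$ test that draws $n$ subjects and may choose each subject's subpopulation using earlier results. If it has power at least $1-\beta$ against all $L$ outbreaks, then*

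$$n\ \ge\ \Big(\frac{1-\alpha}{R^{-2}+L^{-1}}-\eta\Big)\min_kN_k(\alpha,\beta),$$

*for each fixed $\alpha\le 1/2$ and all sufficiently small $\beta$.*

The examples behind Theorem 2 are nearly disconnected. To measure how much mixing is needed to exclude them, define the *overlap* of $P$ as

$$\min_{i,j}\sum_k\min\{P_{ik},P_{jk}\}.$$

This is the ergodicity coefficient of Dobrushin (1956). It equals one under proportionate mixing. It is at least $\varepsilon$ if every subpopulation acquires a fraction $\varepsilon$ of its infections from a common pool.

**Theorem 3.** *Let $\varepsilon\in[0,1]$ and $\bar q\in(0,1)$. Consider the outbreaks with overlap at least $\varepsilon$ and $\max_kq_k\le\bar q$.*

*(a) Each of them satisfies*

$$\min_kd_k\ \ge\ \kappa\max_kd_k,\qquad \kappa=\max\Big\{1-\frac{\bar q}{\varepsilon},\ (1-\bar q)e^{-\nu\bar qt}\Big\}, \tag{6}$$

*where the first term is omitted if $\varepsilon=0$. If $\kappa>0$, $p_j\le p_i$ and $q_j\le1/2$, then $i$ is at least $\kappa^2p_i/p_j$ times as efficient as $j$.*

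*(b) Let $\varepsilon\ge\bar q$ and $\kappa'>1-\bar q/\varepsilon$. One of them has $s=2$, $p_1>p_2$ and $d_1<\kappa'd_2$. In it, subpopulation 1 is at most $\kappa'p_1/\{(1-\bar q)p_2\}$ times as efficient as subpopulation 2.*

*(c) Let $0<\varepsilon<\bar q$ and $K>1$. One of them has $s=2$, $p_1/p_2>K$ and*

$$\lim_{\alpha\to0}\frac{N_1(\alpha,\beta)}{N_2(\alpha,\beta)}>K\qquad\text{for every }\beta\in(0,\tfrac12].$$

*The outbreaks in (b) and (c) can be chosen with $t<\infty$ and all contact rates positive.*

Part (a) derives an approximate form of (1) from the transmission model. For instance, prevalences below 2% and an overlap of 20% guarantee 81% of the risk ratio. By (b), the factor $1-\bar q/\varepsilon$ in (6) is the best one valid at all times. By (b) and (c), no positive fraction of the risk ratio can be guaranteed once $\varepsilon\le\bar q$. The second term in (6) shows that the failure takes time: for small $\bar q$, a substantial loss needs at least of order $1/(\nu\bar q)$ infectious periods.

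The risk ratio does remain a valid guide for a planner who sizes each survey for its own worst contact matrix.

**Corollary 1.** *Fix $p$, $\nu$ and $t$, and let $N_k^*(\alpha,\beta)$ be the largest value of $N_k(\alpha,\beta)$ over all $B$ satisfying (2). Let $q^*$ be the prevalence at time $t$ of an isolated subpopulation with baseline $p_+$. If $q^*\le1/2$ and $p_j\le p_i$, there is a constant $C$ such that*

$$N_i^*\le\frac{p_j}{(1-q^*)^2p_i}N_j^*+C\qquad\text{for all }\alpha,\beta\in(0,\tfrac12].$$

## 3 Monitoring cases at equilibrium

We now turn to daily counts of new cases, and allow for latency and temporary immunity. Suppose that an infection leaves a subject non-susceptible for $T$ days on average, with the same $T$ in all subpopulations. In this section $p_j$ denotes the *non-susceptible* fraction at baseline.

At equilibrium the daily incidence per subject is $\lambda_j=p_j/T$. Under mass action it satisfies $\lambda_j=(1-p_j)\sum_kB_{jk}\lambda_k$, which is (2). After the rise in transmission, the equilibrium incidence is $\omega_j=q_j/T$, where $q$ is a positive equilibrium of (3). By Lemma 1, $q=q(\infty)$. Theorem 1 then shows that the superlinearity assumption in the monitoring section of Stoepker (2024) also fails between equilibria, unless all $\lambda_j$ are equal.

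As in that work, we model the daily counts from $n_j$ subjects as independent Poisson variables whose mean changes from $n_j\lambda_j$ to $n_j\omega_j$. This ignores the transition between the equilibria. As the required in-control average run length $\gamma$ tends to infinity, the optimal worst-case detection delay is asymptotic to $\log\gamma/(n_jJ_j)$, where

$$J_j=\omega_j\log(\omega_j/\lambda_j)-\omega_j+\lambda_j.$$

A CUSUM chart attains this delay (Lorden, 1971). The relative sampling efficiency is therefore $J_i/J_j$.

**Corollary 2.** *Suppose that $\lambda_j\le\lambda_i$, the overlap is at least $\varepsilon$, and the non-susceptible fractions $q_k$ are at most $\bar q<1$. Then*

$$\frac{J_i}{J_j}\ \ge\ \frac{\lambda_i}{\lambda_j}\,\max\Big\{\frac{1-p_i}{R(1-p_j)},\ 1-\frac{\bar q}{\varepsilon}\Big\}^2,$$

*where the second term is omitted if $\varepsilon=0$. For any baseline with $\lambda_j<\lambda_i$, the first term gives the infimum of $J_i/J_j$ over all $B$ and $\nu$. If $0<\varepsilon<\bar q$, then $J_i/J_j$ can be arbitrarily small while $\lambda_i/\lambda_j$ is arbitrarily large.*

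The overlap must now exceed the non-susceptible fraction. That fraction can be large even when few subjects are ill at any one time.

## 4 Worked examples

**Weak mixing without immunity.** Take $p=(0.1,\,0.001)$, $P_{11}=1$, $P_{21}=0.02$, $\nu=1.1$ and $t=\infty$. The equilibrium equations give $q_1=2/11$ and $1-q_2\le1/1.078$. Let $\alpha=0.05$ and $\beta=0.2$.

In subpopulation 2, the test that rejects on finding any case among 22 subjects has size at most $0.022$. Its type II error is at most $1.078^{-22}<0.2$, so $N_2\le22$. Write $D(y\|p)$ for the Kullback–Leibler divergence between Bernoulli laws. The data-processing inequality gives

$$N_1\ge \frac{D(0.8\,\|\,0.05)}{D(2/11\,\|\,0.1)}>60.$$

The subpopulation with a hundred times the baseline risk needs more than twice as many subjects.

**Strong mixing with immunity.** Take non-susceptible fractions $p=(0.6,\,0.3)$, so that $\lambda_1=2\lambda_2$. Let $P_{12}=77/153$ and $P_{21}=1/3$. About half of the infections in the first subpopulation, and a third of those in the second, are then imported from the other. For $\nu=9/8$, substitution in (3) shows that the new equilibrium is exactly $q=(0.66,\,0.36)$. Incidence rises by 10% and 20% respectively, and

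$$\frac{J_1}{J_2}=2\cdot\frac{1.1\log1.1-0.1}{1.2\log1.2-0.2}\approx0.52.$$

Under assumption (1) this ratio would be at least 2.

## 5 Final remarks

When choosing a sentinel subpopulation, it is worth comparing the overlap in sources of infection with the largest non-susceptible fraction. If the overlap is much larger, our bounds support sampling by baseline risk. If it is smaller, baseline risks alone may rank the subpopulations in the wrong order.

The results concern a deterministic model and a uniform rise in transmission. With immunity they concern equilibria only, because the transient dynamics need not be monotone. We have also not found the exact worst-case efficiency when $\varepsilon>\bar q$. For $\bar q\le1/2$, Theorem 3 places it between $(1-\bar q/\varepsilon)^2$ and $(1-\bar q/\varepsilon)/(1-\bar q)$ times the risk ratio.

## 6 Mathematical derivations

Define

$$o_k=\frac{p_k}{1-p_k},\qquad r_k=\frac{q_k}{p_k}=1+d_k,\qquad u_k=\frac{d_k}{1-p_k},\qquad A_k=\nu(Pr)_k-1,$$

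and let $\sigma_k=(1-q_k)/(1-p_k)=1-o_kd_k=1-p_ku_k$. Equation (3) then takes the equivalent forms

$$\dot r_k=\nu\sigma_k(Pr)_k-r_k, \tag{7}$$

$$\dot d_k=(1-p_k)\dot u_k=\sigma_kA_k-u_k. \tag{8}$$

An isolated subpopulation with baseline $\theta$ has prevalence $\theta\rho_\theta(t)$, where $\rho_\theta(0)=1$ and

$$\dot\rho_\theta=F_\theta(\rho_\theta),\qquad F_\theta(r)=r\Big(\nu-1-\frac{\nu\theta}{1-\theta}(r-1)\Big).$$

We use two standard facts. The first is a positivity principle for cooperative systems (Smith, 1995). If $\dot\zeta\ge M(t)\zeta$ and $\zeta(0)\ge0$, where $M$ is continuous with nonnegative off-diagonal entries, then $\zeta(t)\ge0$ for all $t\ge0$.

The second is Stein's lemma (Cover and Thomas, 2006). With the other error probability held fixed,

$$N_k\sim\frac{\log(1/\alpha)}{D(q_k\|p_k)}\quad(\alpha\to0),\qquad N_k\sim\frac{\log(1/\beta)}{D(p_k\|q_k)}\quad(\beta\to0). \tag{9}$$

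It applies to exact binomial tests because non-randomized threshold tests attain the optimal exponents.

We also need three lemmas, whose proofs close the section.

**Lemma 1.**

*(i) At finite times, $q_k<1$ and $\dot q_k>0$. The limit $q(\infty)$ is the unique equilibrium of (3) in $(0,1)^s$.*

*(ii) We have $\rho_{p_+}\le r_k\le\rho_{p_-}$. At finite times, $F_{p_-}(r_k)>0$.*

*(iii) The quantity $\theta(\nu\rho_\theta(t)-1)$ is nondecreasing in $\theta$, and tends to $\nu-1$ as $t\to\infty$.*

The other two lemmas concern the Fisher information along the segment from $p_k$ to $q_k$:

$$I_k(x)=\frac{(q_k-p_k)^2}{y_k(x)(1-y_k(x))},\qquad y_k(x)=p_k+x(q_k-p_k),\qquad 0\le x\le1.$$

**Lemma 2.** *If $E>0$ and $I_i\ge EI_j$ on $[0,1]$, then $i$ is at least $E$ times as efficient as $j$.*

**Lemma 3.** *Let $p_j\le p_i$ and $0<\kappa\le1$. The following hold on $[0,1]$.*

*(i) If $d_i\ge\kappa d_j$ and $q_j\le1/2$, then $I_i/I_j\ge\kappa^2p_i/p_j$.*

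*(ii) If $u_i\ge\kappa u_j$ and $q_j\le1/2$, then $I_i/I_j\ge\kappa^2p_i(1-p_i)/\{p_j(1-p_j)\}$.*

*(iii) If $d_i\le d_j$, then $I_i/I_j\le p_id_i/\{(1-q_i)p_jd_j\}$.*

### 6.1 Proof of Theorem 1

First let $t<\infty$. We show that no subpopulation grows faster than an isolated lowest-risk subpopulation would at the same relative level. Put

$$o=\frac{p_-}{1-p_-},\qquad F=F_{p_-},\qquad f(r)=\frac{F(r)}r,\qquad m_k=(Pr)_k,\qquad \bar\sigma_k=1-od_k\ge\sigma_k,$$

and define $\zeta_k=\bar\sigma_kr_k-\sigma_km_k$. Then $\zeta(0)=0$, and (7) gives

$$\dot r_k=F(r_k)-\nu\zeta_k. \tag{10}$$

Since $F$ is concave, Jensen's inequality gives $\dot m_k\le F(m_k)-\nu(P\zeta)_k$. Hence

$$\begin{aligned}
\dot\zeta_k&=(\bar\sigma_k-or_k+o_km_k)\dot r_k-\sigma_k\dot m_k\\
&\ge(\bar\sigma_k-or_k+o_km_k)\big(F(r_k)-\nu\zeta_k\big)-\sigma_kF(m_k)+\nu\sigma_k(P\zeta)_k.
\end{aligned}$$

The function $f$ is affine with slope $-\nu o$, so

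$$\bar\sigma_kF(r_k)-\sigma_kF(m_k)=f(r_k)\zeta_k+\nu o\sigma_km_k(m_k-r_k).$$

Also, $o_km_k-or_k=o_k(m_k-r_k)+(o_k-o)r_k$. After these substitutions, the coefficient of $m_k-r_k$ is $\nu o\sigma_km_k+o_kF(r_k)$, which is positive by Lemma 1(ii). Moreover,

$$\sigma_k(m_k-r_k)=(\bar\sigma_k-\sigma_k)r_k-\zeta_k\ge-\zeta_k.$$

There are therefore continuous functions $c_k$ of time such that

$$\dot\zeta_k\ \ge\ c_k\zeta_k+\nu\sigma_k(P\zeta)_k+(o_k-o)r_kF(r_k). \tag{11}$$

The last term is nonnegative, so the positivity principle gives $\zeta\ge0$. We may then drop the middle term of (11) and integrate. This shows that a coordinate of $\zeta$ stays positive once it is positive, and that $\zeta_k>0$ at all positive times if $p_k>p_-$.

Among the subpopulations with baseline $p_-$, let $j$ minimize $r_j(t)$. For this subpopulation, $\zeta_j=\sigma_j(r_j-m_j)$. There are two cases.

- If $\zeta_j(t)>0$, then $(Pr)_j<r_j$, so $r_i<r_j$ for some $i$. The choice of $j$ forces $p_i>p_-$.
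- If $\zeta_j(t)=0$, then $\zeta_j$ vanishes on $[0,t]$. For any $i$ with $p_i>p_-$, equation (10) gives
$$\int_1^{r_i(t)}\frac{dr}{F(r)}<t=\int_1^{r_j(t)}\frac{dr}{F(r)},$$
and again $r_i<r_j$.

Now let $t=\infty$, and suppose that no such pair exists. Then $r$ attains its maximum at some $i$ with $p_i>p_-$, and its minimum at some $j$ with $p_j=p_-$. The equilibrium form of (7) gives $\nu\sigma_i\ge1\ge\nu\sigma_j$, so $o_id_i\le o_jd_j$. This contradicts $o_i>o_j$ and $d_i\ge d_j>0$.

The efficiency bound follows from Lemma 3(iii) and Lemma 2. ∎

### 6.2 Proofs of Theorem 2 and Proposition 1

**Theorem 2(a).** Parts (ii) and (iii) of Lemma 1 give

$$0<A_j\le\nu\rho_{p_-}-1\le R(\nu\rho_{p_+}-1)\le RA_i.$$

Let $g=Ru_i-u_j$. Using $\dot u_i>0$, equation (8) and $p_j\le p_i\le Rp_j$, we obtain

$$\begin{aligned}
(1-p_j)\dot g&\ge R(1-p_i)\dot u_i-(1-p_j)\dot u_j=\sigma_iRA_i-\sigma_jA_j-g\\
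&\ge A_j(p_ju_j-p_iu_i)-g\ \ge\ -(1+p_jA_j)g.
\end{aligned}$$

Since $g(0)=0$, we have $g\ge0$ at all finite times, and hence in the limit. This is (5). Now apply Lemma 3(ii) with $\kappa=1/R$, followed by Lemma 2.

**Theorem 2(b).** Choose subpopulations $h$ and $l$ with baselines $p_+$ and $p_-$. Because $p_i>p_j$, the sets $\{h,i\}$ and $\{l,j\}$ are disjoint. Set $P_{hh}=P_{ih}=1$ and $P_{ll}=P_{jl}=1$, and choose any remaining rows arbitrarily.

If $k$ acquires all its infections from a self-sustaining subpopulation with baseline $\theta$, then $A_k=\nu\rho_\theta-1$. By Lemma 1(iii) and (8),

$$u_k(\infty)=\frac{\nu-1}{\theta+(\nu-1)p_k}. \tag{12}$$

As $\nu\downarrow1$, both $u_i$ and $u_j$ tend to zero, and $u_j/u_i\to R$. Since $q_k-p_k=p_k(1-p_k)u_k$, the ratio $I_i/I_j$ tends to $E_{ij}$ uniformly on $[0,1]$.

Fix $\nu$ so that $\max_xI_i/I_j<E$ and $q_j<1/2$. These strict inequalities persist for some large finite $t$. By continuous dependence of solutions on parameters, they also persist when $P$ is replaced by a nearby positive stochastic matrix. Lemma 2 completes the proof. ∎

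**Proposition 1.** Take a subpopulation $0$ with baseline $p_+$, and $L$ pairs of subpopulations with baselines $(p_+,p_-)$. In outbreak $\ell$, both members of pair $\ell$ are infected only by its low-risk member. All other subpopulations are infected only by subpopulation $0$. Let $t=\infty$, and let $D^*$ be the value of $D(p_k\|q_k)$ for the high-risk member of pair $\ell$.

As $\nu\downarrow1$, we have $D(p_k\|q_k)\sim p_k(1-p_k)u_k^2/2$. Given $\eta'>0$, we can therefore use (12) to fix $\nu$ so that $D(p_k\|q_k)\le(1+\eta')D^*$ within pair $\ell$, and $D(p_k\|q_k)\le(1+\eta')D^*/R^2$ elsewhere.

The law $\mathbb P_0$ of the data at baseline does not depend on $\ell$. Under $\mathbb P_0$, some pair $\ell$ is sampled at most $n/L$ times in expectation. Let $\mathbb P_\ell$ be the law of the data in the corresponding outbreak. We use the usual change-of-measure argument for adaptive designs, which goes back to Chernoff (1959). The data-processing inequality and the chain rule give

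$$(1-\alpha)\log\frac1\beta-\log2\ \le\ \mathrm{KL}(\mathbb P_0\|\mathbb P_\ell)\ \le\ (1+\eta')\,nD^*\big(R^{-2}+L^{-1}\big).$$

By (9), $\min_kN_k\le(1+o(1))\log(1/\beta)/D^*$ as $\beta\to0$. Taking $\eta'$ small proves the claim. ∎

### 6.3 Proof of Theorem 3

**Part (a).** It suffices to treat finite $t$. By monotonicity, all prevalences are at most $\bar q$ on $[0,t]$. Equation (8) and $\dot d_k>0$ give

$$(1-\bar q)A_k-d_k\ \le\ (1-q_k)A_k-d_k=(1-p_k)\dot d_k\ \le\ \dot d_k\ \le\ A_k-d_k. \tag{13}$$

Let $d_-=\min_kd_k$, $d_+=\max_kd_k$ and $\xi=d_-/d_+$. These functions are locally Lipschitz on $(0,t]$. Since $\dot d_k(0)=\nu-1$ for every $k$, we have $\xi(0+)=1$.

At almost every time, $\dot d_-=\dot d_i$ and $\dot d_+=\dot d_j$ for a minimizer $i$ and a maximizer $j$. By the overlap assumption, there is a probability vector $\pi$ with $\min\{P_{ik},P_{jk}\}\ge\varepsilon\pi_k$ for all $k$. Put $\phi=\nu-1+\nu\varepsilon\sum_k\pi_kd_k$. Then

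$$A_i\ge\phi+\nu(1-\varepsilon)d_-,\qquad A_j\le\phi+\nu(1-\varepsilon)d_+,\qquad\phi\ge\nu\varepsilon d_-.$$

Together with (13), this gives

$$\frac{\dot\xi}{\xi}\ \ge\ (1-\bar q)\frac{A_i}{d_-}-\frac{A_j}{d_+}\ \ge\ \frac{\phi}{d_-}(1-\bar q-\xi)-\nu\bar q(1-\varepsilon).$$

Hence, almost everywhere on the set where $\xi\le1-\bar q$,

$$\frac{\dot\xi}{\xi}\ \ge\ \nu\varepsilon(1-\bar q-\xi)-\nu\bar q(1-\varepsilon)\ =\ \nu(\varepsilon-\bar q-\varepsilon\xi).$$

The middle expression is at least $-\nu\bar q$, so $\xi(t)\ge(1-\bar q)e^{-\nu\bar qt}$. For $\varepsilon>0$, the last expression is positive when $\xi$ is below $1-\bar q/\varepsilon$. That level is at most $1-\bar q$, so $\xi$ cannot fall below it. This proves (6). The efficiency bound follows from Lemma 3(i) and Lemma 2.

**Parts (b) and (c).** Take $0<p_2<p_1<\bar q$ and

$$P=\begin{pmatrix}1&0\\ \varepsilon&1-\varepsilon\end{pmatrix},\qquad\nu=\frac{1-p_1}{1-\bar q},\qquad t=\infty.$$

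The overlap is $\varepsilon$. The equilibrium equations give $q_1=\bar q$ and

$$r_2=\nu\sigma_2\{\varepsilon r_1+(1-\varepsilon)r_2\}. \tag{14}$$

Theorem 1 gives $r_1<r_2$, so $\nu\sigma_2\ge1$. It follows that $1-q_2\ge(1-p_2)/\nu\ge1-\bar q$. Thus the outbreak belongs to the class considered.

Suppose that $\varepsilon\ge\bar q$. Then $\nu(1-\varepsilon)<1$, and (14) shows that $r_2$ stays bounded as $p_2\to0$. Hence $\sigma_2\to1$, and

$$\frac{d_1}{d_2}\le\frac{r_1}{r_2}\longrightarrow\frac1\varepsilon\Big(\frac{1-\bar q}{1-p_1}-1+\varepsilon\Big).$$

The limit tends to $1-\bar q/\varepsilon$ as $p_1\to0$. We can therefore arrange $d_1<\kappa'd_2$. Lemma 3(iii) and Lemma 2 give the efficiency bound in (b).

Suppose instead that $\varepsilon<\bar q$. Fix $p_1$ so small that $\nu(1-\varepsilon)>1$. By (14),

$$1-q_2\le\sigma_2\le\frac1{\nu(1-\varepsilon)}<1.$$

Thus $q_2$ stays bounded away from zero as $p_2\to0$. Consequently $D(q_2\|p_2)\to\infty$, while $D(q_1\|p_1)$ does not change. Part (c) follows from (9).

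Finally, the examples rest on strict inequalities, which persist at a large finite $t$. At that time all prevalences are strictly below $\bar q$. We may then replace $P$ by $(1-\varepsilon)\mathrm{Id}+\varepsilon\mathbf 1\pi^{\top}$, with $\pi$ a positive probability vector close to $(1,0)$. This matrix, of the preferred-mixing type (Nold, 1980), is positive and has overlap $\varepsilon$. ∎

### 6.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Lemma 1(ii) gives $A_k\ge\nu\rho_{p_+}-1$. Equality holds for every $k$ when all infections come from a single subpopulation with baseline $p_+$. By (8) and scalar comparison, this model minimizes every $q_k$. The power of the exact test increases with $q_k$, so the model also maximizes every $N_k$.

In this model $\dot q_k=\nu o_k\rho_{p_+}(1-q_k)-q_k$, so a second comparison gives $q_k\le q^*$. The overlap is one. Apply Theorem 3(a) with $\varepsilon=1$ and $\bar q=q^*$. ∎

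**Corollary 2.** We have $J_k=\lambda_k\varphi(d_k)$, where

$$\varphi(d)=(1+d)\log(1+d)-d=d^2\int_0^1\frac{1-x}{1+xd}\,dx.$$

The function $\varphi$ is increasing and $\varphi(d)/d^2$ is decreasing. So $d_i\ge\kappa d_j$ with $0<\kappa\le1$ implies $\varphi(d_i)\ge\kappa^2\varphi(d_j)$. The bound now follows from (5) and (6).

In the example leading to (12), the ratio $d_i/d_j$ tends to $(1-p_i)/\{R(1-p_j)\}$ as $\nu\downarrow1$. Since $\varphi(d)\sim d^2/2$ as $d\to0$, the first term is sharp. In the example for Theorem 3(c) with $t=\infty$, $J_1$ is fixed while $J_2\to\infty$ as $p_2\to0$. ∎

### 6.5 Proof of Lemma 1

**(i)** The cube $[0,1]^s$ is invariant. Since $q_k=1$ would force $\dot q_k=-1$, we have $q_k<1$. Differentiating (7) gives

$$\ddot r_k=\nu\sigma_k(P\dot r)_k-\{1+\nu o_k(Pr)_k\}\dot r_k,\qquad\dot r_k(0)=\nu-1.$$

The positivity principle gives $\dot r\ge0$. Dropping the first term and integrating then gives $\dot r_k>0$. Hence $q$ converges to an equilibrium, which lies in $(0,1)^s$.

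Suppose that $q$ and $q'$ are two such equilibria, and that $c=\max_kq_k/q'_k>1$ is attained at $j$. The equilibrium equations give $q_j/(1-q_j)\le cq'_j/(1-q'_j)$. As $q_j=cq_j'$, this means $q_j\le q_j'$, a contradiction. Exchanging $q$ and $q'$ proves uniqueness.

**(ii)** At a largest coordinate of $r$, equation (7) gives $\dot r_k\le(\nu\sigma_k-1)r_k\le F_{p_-}(r_k)$. At a smallest coordinate it gives $\dot r_k\ge F_{p_+}(r_k)$. Scalar comparison for $\max_kr_k$ and $\min_kr_k$ proves the bounds. At finite times, $\rho_{p_-}$ lies strictly below the positive zero of $F_{p_-}$, so $F_{p_-}(r_k)>0$.

**(iii)** The function $b=\theta(\nu\rho_\theta-1)$ satisfies

$$\dot b=\frac{(\theta+b)(\nu-1-b)}{1-\theta},\qquad b(0)=\theta(\nu-1).$$

It therefore increases to $\nu-1$. For $0<b<\nu-1$, both the initial value and the right-hand side increase with $\theta$. Scalar comparison completes the proof. ∎

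### 6.6 Proof of Lemma 2

Let $\Phi$ be the standard normal distribution function, and put $S(y)=\operatorname{sgn}(y-p)\sqrt{2nD(y\|p)}$. Zubkov and Serov (2013), building on Alfers and Dinges (1984), proved that for integers $0\le c<n$,

$$\Phi\big(S(c/n)\big)\le\mathbb P\{\mathrm{Bin}(n,p)\le c\}\le\Phi\big(S((c+1)/n)\big). \tag{15}$$

At the two endpoints their statement uses $(1-p)^n$ and $1-p^n$. It implies (15) because $\Phi(-\sqrt{2a})\le e^{-a}$ for $a\ge0$.

Extend $y_k$ linearly beyond $[0,1]$, and define

$$a_k(x)=\operatorname{sgn}(x)\sqrt{2D(y_k(x)\|p_k)},\qquad b_k(x)=\operatorname{sgn}(1-x)\sqrt{2D(y_k(x)\|q_k)}.$$

On a fixed neighbourhood of $[0,1]$ these functions are smooth, and $a_k'$ and $-b_k'$ lie in $[1/\Lambda,\Lambda]$ for some constant $\Lambda$. For $x\in[0,1]$, Taylor's formula gives

$$a_k(x)^2=2\int_0^x(x-v)I_k(v)\,dv,\qquad b_k(x)^2=2\int_x^1(v-x)I_k(v)\,dv.$$

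Hence $a_j\le a_i/\sqrt E$ and $b_j\le b_i/\sqrt E$ on $[0,1]$.

Consider a test on subpopulation $k$ that rejects when more than $c$ of $n$ subjects are diseased. Define $x^-$ and $x^+$ by $y_k(x^-)=c/n$ and $y_k(x^+)=(c+1)/n$. By (15),

$$\begin{aligned}
\Phi(-\sqrt n\,a_k(x^+))&\le\text{size}\le\Phi(-\sqrt n\,a_k(x^-)),\\
\Phi(-\sqrt n\,b_k(x^-))&\le\text{type II error}\le\Phi(-\sqrt n\,b_k(x^+)).
\end{aligned} \tag{16}$$

Apply this to the exact test on $j$ with $n=N_j(\alpha,\beta)$, and write $z_\alpha=\Phi^{-1}(1-\alpha)\ge0$. We obtain $z_\alpha\le\sqrt n\,a_j(x^+)$ and $z_\beta\le\sqrt n\,b_j(x^-)$. In particular $x^+\ge0$ and $x^-\le1$, so there is a point $x\in[x^-,x^+]\cap[0,1]$.

All constants below depend only on $E$ and the four prevalences. Since $x^+-x^-=1/\{n(q_j-p_j)\}$, there are $n_0$ and $C_1$ such that, for $n\ge n_0$,

$$z_\alpha\le\sqrt{n/E}\,\big(a_i(x)+C_1/n\big),\qquad z_\beta\le\sqrt{n/E}\,\big(b_i(x)+C_1/n\big).$$

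Suppose that $x\le1/2$, and take $n'\ge n/E$ subjects from $i$. Choose the smallest threshold whose lower point $\tilde x^-$ is at least $x+\Lambda C_1/n$. Its upper point satisfies $\tilde x^+\le x+C_2/n$. Enlarging $n_0$ if necessary, we have

$$a_i(\tilde x^-)\ge a_i(x)+C_1/n,\qquad b_i(\tilde x^+)\ge b_i(x)-\Lambda C_2/n\ge \tfrac12 b_i(\tfrac12)>0.$$

By (16), this test has size at most $\alpha$. Its type II error is at most $\beta$ whenever

$$n'\ \ge\ \frac nE\left(\frac{b_i(x)+C_1/n}{b_i(x)-\Lambda C_2/n}\right)^2,$$

and the right-hand side is at most $n/E+C_3$. The exact level-$\alpha$ test is at least as powerful. If $x>1/2$, move the threshold to the left instead, and exchange the roles of $a_i$ and $b_i$.

Finally, if $n<n_0$, then $\alpha\ge p_j^{n_0}$ and $\beta\ge(1-q_j)^{n_0}$. In this range $N_i$ is bounded, by the law of large numbers. This proves (4). ∎

### 6.7 Proof of Lemma 3

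Fix $x\in[0,1]$, and write $G(p,v)=v^2/h(p,xv)$. In the two cases we have

- for (i): $I_k=p_kG(p_k,v_k)$, with $v_k=d_k$ and $h(p,v)=(1+v)(1-p-pv)$;
- for (ii): $I_k=p_k(1-p_k)G(p_k,v_k)$, with $v_k=u_k$ and $h(p,v)=(1+v-pv)(1-pv)$.

In both cases, $G$ is nondecreasing in each argument wherever the factors of $h$ are positive. Also, $h(p_j,xv)$ is a constant multiple of $y(1-y)$, where $y$ is the corresponding prevalence. Since $q_j\le1/2$, it is nondecreasing for $0\le v\le v_j$. With $v=\min\{v_i,v_j\}\ge\kappa v_j$, we obtain

$$G(p_j,v_j)\le(v_j/v)^2\,G(p_j,v)\le\kappa^{-2}G(p_i,v_i).$$

This proves (i) and (ii). For (iii), write

$$I_k=p_kd_k\cdot\frac{d_k}{1+xd_k}\cdot\frac1{1-y_k(x)}.$$

The middle factor increases with $d_k$, and the last factor lies between $1$ and $1/(1-q_k)$. ∎
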